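# Do the candidates of the multi-bandwidth SaRa bracket the change-point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-bandwidth screening and ranking algorithm (SaRa) of Niu and Zhang proposes one candidate per bandwidth for each change-point, and then selects among them. We ask whether the range of these candidates is a confidence interval. For Gaussian errors and well separated bandwidths, we give an explicit finite-sample bound on its coverage. Now let the effective number $K$ of bandwidths grow, with long windows and a bounded jump-to-noise ratio $\delta/\sigma$. The range then misses the change-point with probability $K^{-\gamma+o(1)}$, where $\gamma=(3+4\log 2)/8\approx0.7216$, and its length is asymptotic to $8(\sigma/\delta)^2\log K$. As the level tends to one, it is therefore shorter than the usual quantile interval around the least squares estimator, though longer than the likelihood ratio set. The same constants govern the small-jump limit for all i.i.d. errors with finite variance. For Gaussian errors we also find how often the candidates contain the change-point (fixed jump) and how often two of them agree (small jump).

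## 1. Introduction

Inference on the location of a change in mean is a classical problem in statistics. We consider the model
$$Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
where $\mu$ is piecewise constant. The errors are i.i.d. $N(0,\sigma^2)$ unless stated otherwise. A position $\tau$ with $\mu_\tau\ne\mu_{\tau+1}$ is a change-point.

### 1.1. Background

For a bandwidth $h$, the SaRa of Niu and Zhang (2012) computes
$$D(x,h)=\frac1h\sum_{k=1}^hY_{x+1-k}-\frac1h\sum_{k=1}^hY_{x+k}.$$
It reports each $x$ at which $|D(\cdot,h)|$ exceeds a threshold $\lambda$ and is maximal over $(x-h,x+h)$. The multi-bandwidth version pools the output of several bandwidths and prunes the pool by subset selection.

Niu and Zhang illustrate this with an imagined change-point at 100, for which three bandwidths propose 97, 99 and 105. Subset selection keeps 99. Yet the two discarded candidates enclose the truth, and their distance suggests how uncertain the location is. We ask how far this suggestion can be trusted.

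### 1.2. Current methods

Hao, Niu and Zhang (2013) studied the localization error of the SaRa, and Eichinger and Kirch (2018) gave the limit law of the moving-sum estimator for one bandwidth. Cho and Kirch (2022b) built bootstrap intervals around that estimator. Multiscale procedures, such as those of Cho and Kirch (2022a) and Levajković and Messer (2021), use several bandwidths to arrive at one point estimate per change-point. We know of no result on the coverage of the candidates' range.

The classical interval adds quantiles of a limit law to the least squares estimator [Yao (1987), Bai (1997)], and requires $\delta/\sigma$. Likelihood ratio sets [Siegmund (1988), Fang, Li and Siegmund (2020)] require $\sigma$. Distribution-free intervals can be obtained from exchangeability tests [Hore and Ramdas (2026)].

Using the range of several estimators as an interval goes back to Hartigan (1969), and was developed by Kuchibhotla, Balakrishnan and Wasserman (2024). The range of $K$ independent median-unbiased estimators misses with probability at most $2^{1-K}$. That theory does not apply here, because all bandwidths share the observations next to the change-point.

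### 1.3. An approach via the edges of the windows

Near a change-point, $D(\cdot,h)$ is, up to scale, the log likelihood plus noise from the two outer edges of the window. Different bandwidths perturb the same likelihood with different noise. The range misses when the likelihood is so misleading that none of the perturbations moves its maximizer across the truth.

Gaussian noise stability bounds the probability of this event for every $K$, with exponent $1/2$. The true exponent is larger. It is the value of a variational problem, which we solve exactly in Lemma 5.

Section 2 defines the range and Section 3 states the results. Section 4 compares interval lengths, and Section 5 discusses limitations. All proofs are in the supplement at the end.

## 2. The range of the multi-bandwidth SaRa

### 2.1. Model (1.1) near one change-point

Fix a change-point $\tau$ with jump size $\delta=|\mu_{\tau+1}-\mu_\tau|$. Assume that $(\tau-L,\tau]$ and $(\tau,\tau+L]$ lie within the sample and that $\mu$ is constant on each.

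Let $\mathcal H=\{h_1<h_2<\cdots\}$ be a deterministic set of bandwidths, none larger than $L/3$. Put $h_0=0$ and
$$\Delta=\min_k(h_k-h_{k-1}),\qquad K=\#\{\lfloor\delta^2h/\sigma^2\rfloor:h\in\mathcal H\}.$$
We call $K$ the *effective number of bandwidths*. It equals $|\mathcal H|$ whenever $\delta^2\Delta\ge\sigma^2$.

### 2.2. The candidates

**Definition.** Let $\hat\tau_h$ be the smallest maximizer of $|D(x,h)|$ over $|x-\tau|<h$. The *candidate set* and its *range* are
$$\mathcal C=\{\hat\tau_h:h\in\mathcal H\},\qquad \hat I=[\min\mathcal C,\ \max\mathcal C].$$

Here $\tau$ serves only to label the reported points that belong to it. With high probability, they can be matched without knowing $\tau$.

**Lemma 1.** *There is an absolute constant $c>0$ such that the following holds with probability at least $1-4K\exp(-c\delta^2h_1/\sigma^2)$. For every $h\in\mathcal H$ and every $\lambda\le3\delta/4$, the SaRa with bandwidth $h$ and threshold $\lambda$ reports $\hat\tau_h$. Among the points it reports, $\hat\tau_h$ is the nearest both to $\tau$ and to $\hat\tau_{h_1}$.*

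## 3. Bracketing property

Let $G$ be a standard normal variable with distribution function $\Phi$. We begin with a finite-sample bound.

**Theorem 1.** *For Gaussian errors and every $\delta>0$,*
$$\mathbf P(\tau\notin\hat I)\le 2\,\mathbf E\,\Phi(\sqrt2\,G)^K+5K\exp\{-\delta^2\Delta/(64\sigma^2)\}.$$

For the main result, all parameters may depend on $n$, subject to
$$K\to\infty,\qquad \frac{\delta^2}{\sigma^2\log K}\to0,\qquad \frac{\delta^2h_1}{\sigma^2\log K}\to\infty. \tag{3.1}$$
The bandwidths need not be separated.

**Theorem 2.** *For Gaussian errors, under (3.1),*
$$\mathbf P(\tau\notin\hat I)=K^{-\gamma+o(1)},\qquad \gamma=\frac{3+4\log2}{8}.$$
*Moreover, the length $|\hat I|$ satisfies $\delta^2|\hat I|/(\sigma^2\log K)\to8$ in probability.*

This gives a threshold for simultaneous coverage in terms of Niu and Zhang's signal strength $S^2=\delta^2L/\sigma^2$.

**Corollary.** *Let the errors be Gaussian. Suppose there are $J$ change-points, all with jump size $\delta$, and every segment has length at least $L$. Let $\delta/\sigma$ be bounded, let $S\to\infty$, and use all integer bandwidths in $[L/8,L/4]$. Fix $\epsilon>0$. The probability that every change-point lies in its range tends to one if $J\le S^{3/4+\log2-\epsilon}$, and to zero if $J\ge S^{3/4+\log 2+\epsilon}$.*

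Containing the change-point is harder than bracketing it.

**Theorem 3.** *For Gaussian errors, fixed $\delta/\sigma$ and under (3.1),*
$$\mathbf P(\tau\notin\mathcal C)=K^{-1/2+o(1)}.$$
*Also, $\mathbf P(\tau+j\in\mathcal C)\to1$ for each fixed integer $j$.*

**Remark 1.** In this setting, any estimator with error $O_P(1)$ belongs to $\mathcal C$ with probability tending to one. This includes the exhaustive least squares estimator under the conditions of Yao and Au (1989).

For small jumps, normality is not needed. Let $W_0,W_1,\dots$ be independent two-sided Brownian motions, and define
$$T_k=\operatorname*{argmax}_t\{2W_0(t)+\sqrt2\,W_k(t)-|t|\},\qquad \alpha_K=2\,\mathbf P(T_1>0,\dots,T_K>0).$$

**Theorem 4.** *Let the errors be i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Use a fixed number $K$ of bandwidths, and let $\delta\to0$ and $\delta^2\Delta\to\infty$. Then*
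$$\frac{\delta^2}{\sigma^2}(\hat\tau_{h_k}-\tau)_{k\le K}\Rightarrow(T_k)_{k\le K},\qquad \mathbf P(\tau\notin\hat I)\to\alpha_K\le2\,\mathbf E\,\Phi(\sqrt2\,G)^K.$$
*As $K\to\infty$, we have $\alpha_K=K^{-\gamma+o(1)}$, and $(\max_{k\le K}T_k-\min_{k\le K}T_k)/\log K\to8$ in probability.*

**Remark 2.** Almost surely $T_1\ne T_2$ [Cator (2012)]. So, in the setting of Theorem 4 with $K\ge2$, stretching $\hat I$ about its midpoint gives asymptotic coverage at least $1-\alpha$. The stretching factor depends only on $K$ and $\alpha$.

Finally, one might read agreement between bandwidths as a sign of an exact location.

**Theorem 5.** *Take Gaussian errors and two bandwidths. Let $\delta/\sigma\to0$ and $\delta^2\Delta/\{\sigma^2\log(\sigma/\delta)\}\to\infty$. With $\nu=\pi/\arccos(-2/3)$,*
$$\mathbf P(\hat\tau_{h_1}=\hat\tau_{h_2})\asymp(\delta/\sigma)^{2\nu-2},\qquad \mathbf P(\hat\tau_{h_1}=\tau\mid\hat\tau_{h_1}=\hat\tau_{h_2})\asymp(\delta/\sigma)^2.$$

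**Remark 3.** Here $2\nu-2\approx0.731$. For small jumps, agreement decays slowly, and the common value is almost always wrong.

## 4. Numerical comparison

The figures in this section come from formulas. No simulations were run.

Apart from its exponential remainder, Theorem 1 guarantees coverage $\arccos(2/3)/\pi\approx0.268$ for two bandwidths, and $3\arccos(2/3)/(2\pi)\approx0.402$ for three. A handful of candidates thus carries only a modest guarantee.

At high levels the range compares well with standard intervals. In the small-jump limit, as the miss probability $\alpha$ tends to zero, each interval in Table 1 has length $(C+o_P(1))(\sigma/\delta)^2\log(1/\alpha)$.

**Table 1.** *Length constants.*

| Interval | Needed for calibration | $C$ |
|---|---|---|
| One SaRa estimate $\pm$ quantile | $\delta/\sigma$ | 24 |
| Least squares estimate $\pm$ quantile | $\delta/\sigma$ | 16 |
| Range of well separated bandwidths, $\alpha=\alpha_K$ | neither $\delta$ nor $\sigma$ | $8/\gamma\approx11.09$ |
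| Likelihood ratio set | $\sigma$ | 4 |

The third row follows from Theorem 4, and the others are classical. The least squares limit $T=\operatorname{argmax}\{2W_0(t)-|t|\}$ satisfies $\log\mathbf P(|T|>t)\sim-t/8$ [Yao (1987)]. By scaling, $T_1$ has the law of $3T/2$. The set where $W_0(t)-|t|/2$ is within $c$ of its maximum misses zero with probability $1-(1-e^{-c})^2$, and its length is asymptotic to $4c$.

## 5. Discussion

The candidates that the multi-bandwidth SaRa discards measure the uncertainty of the one it keeps. Once the windows are long and well separated, no resampling and no estimate of $\delta$ or $\sigma$ is needed to turn them into an interval.

The results have limits. Theorem 2 and Table 1 are first-order statements, and they do not rank the intervals at a fixed level such as 95%. High coverage without stretching requires many bandwidths, and hence long segments. At moderate jump sizes, the remainder in Theorem 1 is too large to be useful for the short windows common in copy number studies. We have not treated dependent errors, tapered weights, or non-Gaussian errors with a fixed jump.

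## Supplement: Proofs

Take $\sigma=1$. Changing the sign of the data if necessary, assume $\mu_\tau-\mu_{\tau+1}=\delta$. Then
$$\mathbf ED(x,h)=\delta(1-|x-\tau|/h)_+\qquad\text{for }|x-\tau|\le2h.$$

For Gaussian errors, let $W$ be a two-sided Brownian motion with $W(\delta^2i)-W(\delta^2(i-1))=\delta\varepsilon_{\tau+i}$. With $s=\delta^2(x-\tau)$ and $\eta=\delta^2h$,
$$\delta hD(x,h)=(\eta-|s|)_++2W(s)-W(s-\eta)-W(s+\eta),\qquad |s|\le2\eta. \tag{S.1}$$
Let $\mathcal K$ be the set of the $K$ integers $\lfloor\delta^2h\rfloor$, $h\in\mathcal H$. Ties have probability zero in the Gaussian case. The reflection $W(s)\mapsto W(-s)$ then shows that
$$\mathbf P(\tau\notin\hat I)=2\,\mathbf P(\hat\tau_h>\tau\text{ for all }h\in\mathcal H). \tag{S.2}$$

### S1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We may assume $\delta^2h_1\ge1$, since the bound is otherwise trivial for small $c$. Let $\mathcal E_0$ be the event that $\sup_{|s|\le3k+3}|W(s)|<k/32$ for all $k\in\mathcal K$. The reflection principle gives $\mathbf P(\mathcal E_0^c)\le4K\exp(-c\delta^2h_1)$.

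On $\mathcal E_0$, (S.1) gives $|D-\mathbf ED|<\delta/8$ for $|x-\tau|\le2h$. Hence $\hat\tau_h$ maximizes both $D$ and $|D|$ on that set, $D(\hat\tau_h,h)>7\delta/8$, and $|\hat\tau_h-\tau|<h/4$. So $\hat\tau_h$ is reported, and $|\hat\tau_h-\hat\tau_{h_1}|<h/2$. Every other reported point is at distance at least $h$ from $\hat\tau_h$. ∎

Put $U_h(j)=h\{D(\tau+j,h)-D(\tau,h)\}$. For $-h<j\le h$,
$$U_h(j)-U_h(j-1)=\xi_{h,j}-\delta(|j|-|j-1|),\qquad \xi_{h,j}=2\varepsilon_{\tau+j}-\varepsilon_{\tau+j-h}-\varepsilon_{\tau+j+h}. \tag{S.3}$$
On each side of zero, for $h$ steps, $U_h$ is thus a random walk with step mean $-\delta$ and variance 6.

Let $m=\lfloor\Delta/2\rfloor$, and let $j_h$ maximize $U_h$ over $|j|\le m$.

**Lemma 2.** *For Gaussian errors, $\mathbf P(\hat\tau_h\ne\tau+j_h)\le5e^{-\delta^2\Delta/64}$.*

*Proof.* Apply the maximal inequality to the supermartingale $\exp(\delta U_h/6)$ on each side of zero. It shows that $U_h(j)\ge0$ for some $m<|j|<h$ with probability at most
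$$2e^{-\delta^2(m+1)/12}\le2e^{-\delta^2\Delta/24}.$$

The maximizers of $D$ and $|D|$ coincide if $2hD(\tau,h)+U_h(j)>0$ for all $|j|<h$. If this fails, then either $2hD(\tau,h)\le3\delta h/2$, or $U_h(j)+\delta|j|\le-\delta h/2$ for some $|j|<h$. These events have probabilities at most $e^{-\delta^2h/64}$ and $2e^{-\delta^2h/48}$. Since $h\ge\Delta$, the bound follows. ∎

We use the following extension of Borell's (1985) theorem, due to Isaksson and Mossel (2012). *Let $X_1,\dots,X_K$ be jointly Gaussian standard vectors with $\operatorname{Cov}(X_k,X_l)=\rho\,\mathrm{Id}$ for $k\ne l$, where $0\le\rho\le1$. Among Borel sets $B$ of given Gaussian measure, a half-space maximizes $\mathbf P(X_1,\dots,X_K\in B)$.*

The index blocks $\tau+a+(-m,m]$, for $a\in\{0\}\cup\pm\mathcal H$, are disjoint. So the vectors $(\xi_{h,j}/\sqrt6)_{-m<j\le m}$ satisfy the hypothesis with $\rho=2/3$. Each $j_h$ is the same function of its own vector. Hence, for any set $E$ of integers with $\mathbf P(j_h\in E)\le p<1$,
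$$\mathbf P(j_h\in E\text{ for all }h)\le\mathbf E\,\Phi\big(\sqrt3\,\Phi^{-1}(p)+\sqrt2\,G\big)^{|\mathcal H|}. \tag{S.4}$$

*Proof of Theorem 1.* The bound is trivial if $\delta^2\Delta<1$. Otherwise $|\mathcal H|=K$. By symmetry, (S.4) applies with $E=\{1,2,\dots\}$ and $p=1/2$. Combine it with its mirror image and Lemma 2. ∎

### S2. Reduction to a variational problem

Assume (3.1), with $K$ large. Set $\ell=\log K$ and $A=600$. For $|t|\le A$ define
$$F(t)=\frac{2W(\ell t)}{\ell}-|t|,\qquad V_\eta(t)=\frac{W(\eta)-W(\eta+\ell t)+W(-\eta)-W(-\eta+\ell t)}{\ell}.$$
Let $\mathbb G=(\delta^2/\ell)\mathbb Z\cap[-A,A]$. The mesh of this grid tends to zero by (3.1).

**Lemma 3.** *With probability $1-O(K^{-2})$, for every $h\in\mathcal H$, the point $\hat t_h=\delta^2(\hat\tau_h-\tau)/\ell$ is the maximizer of $F+V_{\delta^2h}$ over $\mathbb G$.*

*Proof.* We have $\mathbf P(\mathcal E_0^c)=O(K^{-2})$, and on $\mathcal E_0$ each $\hat\tau_h$ maximizes $D(\cdot,h)$ over $|x-\tau|<h$.

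A Brownian motion crosses the line $u+bs$, with $u,b>0$, with probability $e^{-2ub}$. So, outside an event of probability at most $4(2K+1)K^{-3}$,
$$|W(a+s)-W(a)|\le(|s|+A\ell)/20\qquad\text{for all }s\in\mathbb R,\ a\in\{0\}\cup\pm\mathcal K.$$
For $|s|\ge A\ell$, each of $|2W(s)|$ and $|W(\pm\eta+s)-W(\pm\eta)|$ is then at most $|s|/5$. By (S.1), $D(x,h)<D(\tau,h)$ whenever $A\ell\le|s|\le\eta$. For $s=\ell t$ with $t\in\mathbb G$, (S.1) gives
$$\delta h\{D(x,h)-D(\tau,h)\}=\ell\{F(t)+V_\eta(t)\}.\qquad∎$$

We work with continuous functions on $[-A,A]$ that vanish at zero, under the supremum norm.

We use Schilder's theorem [Dembo and Zeitouni (1998), Theorem 5.2.3]. *The process $\ell^{-1/2}W$ satisfies the large deviation principle with speed $\ell$ and rate function $\frac12\int w'^2$, whose level sets are compact.* The rate is infinite unless $w$ is absolutely continuous. The rate functions of $F$ and $V_\eta$ are therefore, respectively,
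$$\Lambda(\varphi)=\frac18\int_{-A}^A(\varphi'(t)+\operatorname{sgn}t)^2\,dt\qquad\text{and}\qquad\frac14\int_{-A}^Av'(t)^2\,dt.$$

Let $\mathcal B=\{v:\int v'^2\le4\}$. The next lemma says that the perturbations fill $\mathcal B$. It is a Strassen-type statement in the manner of Révész (1979).

**Lemma 4.** *The family $\{V_\eta:\eta\in\delta^2\mathcal H\}$ is independent of $F$. For each fixed $r>0$:*

*(a) If $\int v'^2<4$, then with probability $1-O(K^{-2})$ some $V_\eta$ is within $r$ of $v$.*

*(b) With probability tending to one, every $V_\eta$ is within $r$ of $\mathcal B$.*

*Proof.* Independence holds because every $\eta$ exceeds $2A\ell$.

(a) Take every $(\lceil2A\ell\rceil+1)$th element of $\mathcal K$, and one bandwidth for each. This gives $\mathcal H'\subset\mathcal H$ of size $K^{1-o(1)}$, whose values of $\eta$ differ by more than $2A\ell$. The corresponding $V_\eta$ are i.i.d.

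By Schilder's lower bound, each is within $r$ of $v$ with probability at least $K^{-1+2c}$, for some $c>0$. All of them fail with probability at most $\exp(-K^c)$.

(b) On the closed set $\{v:\operatorname{dist}(v,\mathcal B)\ge r/2\}$, the infimum of the rate exceeds 1, because level sets are compact. By Schilder's upper bound and a union bound, with probability tending to one no $V_k$, $k\in\mathcal K$, lies in this set.

If $k=\lfloor\eta\rfloor$, then $\|V_\eta-V_k\|\le4\omega_k/\ell$. Here $\omega_k$ is the largest oscillation of $W$ over unit intervals within distance $A\ell+1$ of $\pm k$. Finally,
$$\mathbf P(\omega_k>r\ell/8)\le C\ell e^{-cr^2\ell^2}=o(1/K).\qquad∎$$

### S3. Solution of the variational problem

**Lemma 5.** *(a) If $\Lambda(\varphi)<\gamma$, there is a $v$ with $\int v'^2<4$ and*
$$\max_{t\le0}(\varphi+v)>\max_{t\ge0}(\varphi+v).$$

*(b) There is a $\varphi_*$ with $\Lambda(\varphi_*)=\gamma$ such that $(\varphi_*+v)(1/16)\ge\max_{t\le0}(\varphi_*+v)$ for every $v\in\mathcal B$.*

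*Proof of (b).* On the right, let $\varphi_*$ have slope 8 on $[0,1/16]$ and slope $-1$ afterwards. On the left, write $s=t+1/16$ for $t\ge0$, and put
$$\varphi_*(-t)=\begin{cases}\tfrac12-2\sqrt s,&s\le1,\\ \tfrac12-(1+s),&s>1.\end{cases}$$
Then $\varphi_*(1/16)-\varphi_*(-t)\ge2\sqrt s$. For $v\in\mathcal B$, the Cauchy–Schwarz inequality gives $|v(1/16)-v(-t)|\le2\sqrt s$. Finally,
$$8\Lambda(\varphi_*)=\frac{81}{16}+\int_{1/16}^1(s^{-1/2}-1)^2\,ds=3+4\log2.$$

*Proof of (a).* Call a pair $(v,t)$ *successful* if $t\in[0,A]$, $\int v'^2<4$ and
$$(\varphi+v)(-t)\ge\max_{[0,A]}(\varphi+v).$$
It suffices to find a successful pair, because the inequality can then be made strict at an arbitrarily small cost in $\int v'^2$. If $t>0$, add $\epsilon|s|$ to $v(s)$ for $s<0$. If $t=0$, redefine $v(s)=|s|-\varphi(s)$ on $[-\epsilon,0]$ and keep $v$ constant to the left of $-\epsilon$.

Suppose that no pair is successful. We show that $\Lambda(\varphi)\ge\gamma$.

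*Step 1: the right side.* Let $b$ be the first maximizer of $\varphi$ on $[0,A]$. Then $b>0$, since otherwise $(0,0)$ is successful. Let $y\ge0$ be the derivative of the least concave majorant of $\varphi$ on $[0,b]$, and put $y=0$ on $(b,A]$. Then $\varphi(s)\le\int_0^sy$ on $[0,A]$.

On each interval where the majorant exceeds $\varphi$, $y$ is the average of $\varphi'$. Elsewhere in $[0,b]$, $y=\varphi'$ almost everywhere. Jensen's inequality gives
$$\int_0^A(\varphi'+1)^2\ge\int_0^b(y+1)^2. \tag{S.5}$$
Take $t=0$, with $v'=-y$ on the right and $v=0$ on the left. This pair is not successful, so
$$\int_0^by^2\ge4. \tag{S.6}$$

*Step 2: constraints on the left side.* Put $g(t)=-\varphi(-t)$. For $2\le\kappa\le8$ define
$$e_\kappa=\int_0^b\min(y,\kappa)^2,\qquad M_\kappa=\int_0^b(y-\kappa)_+,\qquad t_\kappa=\frac{(4-e_\kappa)_+}{\kappa^2}.$$
Note that $t_\kappa\le1$, and that $t_\kappa$ is nonincreasing in $\kappa$.

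For $0\le t<t_\kappa$, take $v'=-\kappa$ on $(-t,0)$, $v'=-\min(y,\kappa)$ on $(0,A)$, and $v'=0$ elsewhere. Then $\int v'^2=\kappa^2t+e_\kappa<4$. Also $\varphi+v\le M_\kappa$ on $[0,A]$, and $(\varphi+v)(-t)=\kappa t-g(t)$.

The pair is not successful, so $\kappa t-g(t)<M_\kappa$. Letting $t\uparrow t_\kappa$ gives
$$g(t_\kappa)\ge\kappa t_\kappa-M_\kappa. \tag{S.7}$$
This also holds trivially when $t_\kappa=0$.

*Step 3: combining the constraints.* Let $u(s)=\frac12\int_2^8\mathbf 1\{s<t_\kappa\}\,d\kappa$. Since $t_\kappa$ is nonincreasing,
$$u(s)^2=\int_2^8(\kappa/2-1)\mathbf 1\{s<t_\kappa\}\,d\kappa.$$
By Fubini's theorem and (S.7),
$$\begin{aligned}
\int_0^A(g'-1)^2&\ge\int_0^A\{2u(g'-1)-u^2\}\\
&=\int_2^8\Big\{g(t_\kappa)-\frac{\kappa t_\kappa}2\Big\}\,d\kappa\\
&\ge\int_2^8\frac{4-e_\kappa-2\kappa M_\kappa}{2\kappa}\,d\kappa .
\end{aligned}$$
Now $e_\kappa+2\kappa M_\kappa=\int_0^b\{y^2-(y-\kappa)_+^2\}$. Also $y>0$ on $(0,b)$, because $b$ is the first maximizer. Adding (S.5), we obtain
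$$8\Lambda(\varphi)\ge4\log2+\int_0^by^2\,\Psi(1/y),$$
where
$$\Psi(x)=(1+x)^2-\int_2^8\frac{1-(1-\kappa x)_+^2}{2\kappa}\,d\kappa.$$
The function $\Psi$ is convex, and
$$\Psi'(\tfrac18)=\frac94-\int_2^8\Big(1-\frac\kappa8\Big)d\kappa=0,\qquad \Psi(\tfrac18)=\frac{81}{64}-\int_2^8\Big(\frac18-\frac\kappa{128}\Big)d\kappa=\frac34.$$
Hence $\Psi\ge3/4$. With (S.6), this gives $8\Lambda(\varphi)\ge4\log2+3$. ∎

### S4. Proofs of Theorem 2 and the Corollary

We use (S.2) and work on the event of Lemma 3. Its complement has probability $O(K^{-2})$, which is negligible.

*Upper bound.* Fix $0<\gamma'<\gamma$. For each $\varphi$ with $\Lambda(\varphi)\le\gamma'$, Lemma 5(a) gives $v$ with $\int v'^2<4$, and $r>0$, such that
$$\max_{t\le0}(\varphi+v)>\max_{t\ge0}(\varphi+v)+5r.$$
If $\|F-\varphi\|<r$, $\|V_\eta-v\|<r$ and the grid is fine enough, then $F+V_\eta$ has a negative maximizer on $\mathbb G$.

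Cover the compact set $\{\Lambda\le\gamma'\}$ by finitely many of these open balls around the functions $\varphi$. By Schilder's upper bound, $F$ lies outside their union with probability at most $K^{-\gamma'+o(1)}$. By Lemma 4(a), with probability $1-O(K^{-2})$, each of the finitely many functions $v$ is approximated by some $V_\eta$. Hence
$$\mathbf P(\hat t_h>0\text{ for all }h)\le K^{-\gamma'+o(1)}.$$
Let $\gamma'\uparrow\gamma$.

*Lower bound.* Put $\varphi_\epsilon(t)=\varphi_*(t)+\epsilon\min(16t_+,1)$. Suppose that $\|F-\varphi_\epsilon\|<\epsilon/5$, and that every $V_\eta$ is within $\epsilon/5$ of $\mathcal B$. By Lemma 5(b) and the equicontinuity of $\mathcal B$, for large $K$ each $F+V_\eta$ is larger at the grid point nearest $1/16$ than at any $t\le0$.

The two events are independent. Schilder's lower bound and Lemma 4(b) give
$$\mathbf P(\hat t_h>0\text{ for all }h)\ge K^{-\Lambda(\varphi_\epsilon)+o(1)}-O(K^{-2}).$$
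As $\epsilon\downarrow0$, we have $\Lambda(\varphi_\epsilon)\to\gamma$.

*Length.* In probability, $F(t)\to-|t|$ uniformly. For $v\in\mathcal B$ we have $v(t)-|t|\le2\sqrt{|t|}-|t|$, which is negative and bounded away from zero for $|t|\ge4+\epsilon$. Since $(F+V_\eta)(0)=0$, Lemma 4(b) gives $\max_h|\hat t_h|\le4+\epsilon$ with probability tending to one.

Conversely, let $0<b<4$ and choose $a>1$ with $a^2b<4$. For $v(t)=a\min(t_+,b)$, the function $v(t)-|t|$ has its unique maximum at $b$. By Lemma 4(a), with probability tending to one some $\hat t_h$ is within $\epsilon$ of $b$. The same holds at $-b$. Thus $\max_h\hat t_h-\min_h\hat t_h\to8$ in probability. ∎

*Proof of the Corollary.* Here $K\asymp S^2$ and (3.1) holds. The range for a change-point $\tau$ depends only on the errors in $(\tau-L/2,\tau+L/2]$. So the $J$ miss events are independent, with a common probability $\alpha=S^{-2\gamma+o(1)}$. All are avoided with probability $(1-\alpha)^J$, and $2\gamma=3/4+\log2$. ∎

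### S5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Apply Lemma 2 and (S.4) to the subfamily $\mathcal H'$ from Lemma 4, with $E=\mathbb Z\setminus\{j\}$. The total error from Lemma 2 is $O(K^{-2})$.

Extend the walk on $[-m,m]$ to all of $\mathbb Z$ by independent steps. The extended walk has its maximum at $j$ with a positive probability that depends only on $\delta$ and $j$. So $p<1$ can be held fixed in (S.4).

Put $c=\sqrt3\,\Phi^{-1}(p)$ and $z=\sqrt{2(1-\epsilon)\ell}$. The bound in (S.4) is at most
$$\mathbf P(c+\sqrt2\,G>z)+\Phi(z)^{|\mathcal H'|}\le K^{-(1-\epsilon)/2+o(1)}+\exp(-K^{\epsilon+o(1)}).$$
Letting $\epsilon\downarrow0$ gives $\mathbf P(\tau+j\notin\mathcal C)\le K^{-1/2+o(1)}$.

For the lower bound, note that $|\mathcal H|\asymp K$. By a union bound, with probability at least $1/2$,
$$\varepsilon_{\tau+1-h}+\varepsilon_{\tau+1+h}\le2\sqrt{\log|\mathcal H|}\qquad\text{for all }h\in\mathcal H.$$
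Independently, $2\varepsilon_{\tau+1}>\delta+2\sqrt{\log|\mathcal H|}$ with probability $K^{-1/2+o(1)}$. When both events occur, (S.3) gives $U_h(1)>0$ for all $h$. On $\mathcal E_0$ this implies $\tau\notin\mathcal C$. ∎

*Proof of Theorem 4.* Kolmogorov's inequality gives
$$\max_{|x-\tau|<h}|D-\mathbf ED|=O_P(h^{-1/2})=o_P(\delta).$$
So, with probability tending to one, $\hat\tau_h-\tau$ maximizes $U_h$. By the Hájek–Rényi inequality, $U_h(j)\ge0$ for some $M/\delta^2\le|j|<h$ with probability at most $24/M$. The rescaled errors are therefore tight.

For $|j|\le M/\delta^2$, the $2K+1$ blocks of errors in (S.3) are eventually disjoint. By Donsker's theorem, the processes $\delta U_{h_k}(\lfloor t/\delta^2\rfloor)$ converge jointly on $[-M,M]$ to $2W_0(t)+\sqrt2W_k(t)-|t|$. Almost surely each limit has a unique maximizer on $\mathbb R$, and it is nonzero. The argmax theorem gives the joint convergence, and hence $\mathbf P(\tau\notin\hat I)\to\alpha_K$. The bound on $\alpha_K$ follows from Theorem 1.

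For each $K$, choose a Gaussian model with $\delta\le1$ and $\delta^2\Delta\ge K$ that is close to this limit. Specifically, require its miss probability to be within $K^{-2}$ of $\alpha_K$, and the law of $\delta^2|\hat I|$ to be within Prokhorov distance $1/K$ of its limit. This sequence of models satisfies (3.1), so Theorem 2 gives the last two claims. ∎

### S6. Proof of Theorem 5

By Lemma 2 and its proof, we may replace $(U_{h_1},U_{h_2})$ by a doubly infinite planar walk with independent steps. The error is smaller than any power of $\delta$.

Let $R_i$ be a centered Gaussian walk whose steps have variances 6 and covariance 4. Let $Q=(0,\infty)^2$ and $\mathbf 1=(1,1)$. Splitting the planar walk at $j$ shows that both coordinates are maximal at $j$ with probability $p_0p_{|j|}$, where
$$p_j=\mathbf P\big(R_i+\delta(|i-j|-j)\mathbf 1\in Q\text{ for all }i\ge1\big),\qquad j\ge0.$$
The sequence $p_j$ is nonincreasing. It suffices to show that $p_0\asymp\delta^\nu$ and $\sum_jp_j\asymp\delta^{\nu-2}$.

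We use Denisov and Wachtel (2015), Theorems 1 and 3. *A standard Gaussian planar walk, started at a fixed point of an open convex cone of angle $\omega$, stays in the cone for $N$ steps with probability $\sim cN^{-\pi/(2\omega)}$, where $c>0$. Given this event, its position divided by $\sqrt N$ converges to a law with positive density on the cone.* Standardizing $R$ maps $Q$ to a cone of angle $\arccos(-2/3)$.

Put $N=\lceil\delta^{-2}\rceil$ and
$$a(u)=\mathbf P(\mathbf 1+R_i+ui\mathbf 1\in Q\text{ for all }i\le N).$$
Then $a(0)\asymp\delta^\nu$.

*Lower bound.* On paths that end in $\sqrt N[10,11]^2$ at time $N$, the likelihood ratio of drift $-\delta\mathbf 1$ to drift zero is bounded below. So the walk with drift $-\delta\mathbf 1$, started at $\mathbf 1$, stays in $Q$ and ends in this box with probability at least $c\delta^\nu$. In particular, $a(-\delta)\ge c\delta^\nu$.

Precede this event by one step into $\mathbf 1+Q$, which has probability bounded below. Follow it by a walk with drift $+\delta\mathbf 1$, in which each coordinate ever reaches zero with probability at most $e^{-10/3}<1/4$. This gives $p_{N+1}\ge c'\delta^\nu$, and both lower bounds follow by monotonicity.

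*Upper bound.* Marginals of log-concave functions are log-concave [Prékopa (1973)], so $a$ is log-concave. Hence
$$p_j\le p_0\le a(\delta)\le a(0)^2/a(-\delta)\le C\delta^\nu.$$
For $j\ge N$, the event defining $p_j$ forces $R_i\in Q$ for all $i\le N$, and forces the first coordinate $R_j^{(1)}$ to exceed $\delta j$. Tilting by $\exp(\delta R_j^{(1)}/6-\delta^2j/12)$ produces the drift $(\delta,2\delta/3)$, which is at most $\delta\mathbf 1$ in each coordinate. Therefore
$$p_j\le e^{-\delta^2j/12}\,a(\delta).$$
Summing over $j$ completes the proof. ∎
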